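# EXTRAPOLATION STRATEGY FOR CONVEX QUADRATIC PROGRAMS OF BOUNDED TREEWIDTH: A QUASI-POLYNOMIAL BOUND INDEPENDENT OF THE DATA

Claude

*Autonomous unpublished manuscript*

*Abstract.* A deterministic algorithm is given that minimizes a convex quadratic function of $n$ variables on a box exactly, in $n^{O(w\log n)}$ arithmetic operations and comparisons, when the Hessian has bandwidth or treewidth $w$. The bound holds for all real data and requires neither strict convexity nor nondegeneracy. For convex quadratic programs and linear programs with $m$ inequalities, whose Hessian and constraints together define a graph of treewidth $w$, the bound is $(m+n)^{O(w\log n)}$. The main step needs no sparsity: a convex quadratic program that has a minimizer can be solved with polynomially many calls, in $m+n$ alone, to any exact primal-dual solver for the problems obtained by fixing one variable.

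*Keywords:* quadratic programming, linear programming, active set methods, strongly polynomial algorithms, treewidth

*MSC 2020:* 90C20, 90C05, 90C60, 65K05

## 1. Introduction

Active set methods for minimizing a quadratic on a box can reach the exact solution in finitely many steps. Diniz-Ehrhardt, Dostál, Gomes-Ruggiero, Martínez and Santos [10] showed, for nondegenerate problems, that this property survives a nonmonotone extrapolation whose purpose is to skip many faces. Their proof rests on the finiteness of the set of faces and gives no operation count. One would like to know how much work finite termination really needs, whatever the conditioning and the degeneracy of the problem.

Convex quadratic programs can be solved in time polynomial in the length of the data [15]. Whether the number of arithmetic operations can be made polynomial in the dimensions alone is, already for linear programs, the ninth problem of Smale [22]. Dependence on the right-hand side and the linear term can be removed in important cases [14], [24], but dependence on the matrices remains. The general bounds that are free of the data are subexponential and use randomization [13], [16]. Polynomial bounds are known for special classes, among them linear programs with two nonzeros per row or column [7] (see also [8]) and box-constrained problems whose Hessian is tridiagonal [19] or has the graph of a forest [9].

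To our knowledge, no quasi-polynomial bound independent of the data was known even for pentadiagonal convex problems on a box, a class that appears in the tests of [10], or for linear programs of bounded bandwidth. The fast interior point method of [11] for small treewidth has a cost that depends on the accuracy and on the scale of the data. Small bandwidth does not rescue the usual methods: the linear programs of [1], on which log-barrier methods take exponentially many iterations, are banded.

The main contribution of this paper is such a bound for all convex quadratic programs of bounded treewidth. It follows from a general result, which says that one additional variable costs only a polynomial factor. Parametric search [17], [18] also handles an additional variable, but it simulates the inner solver, so its number of calls grows with the complexity of that solver. After $h$ nested applications, the exponents grow exponentially with $h$; compare [6]. Here the inner solver is a black box, the number of calls depends only on the dimensions, and the exponent grows linearly with $h$.

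Several ingredients have antecedents. From [10] we take the ideas of extrapolating until a test fails, and of adding constraints while only staying below a reference level. We apply the extrapolation to the logarithms of upper bounds on the optimal slacks and multipliers. Shrinking upper bounds by means of dual information is the mechanism of Chubanov's method [5]. Lemma 4 is a multiplicative counterpart of a lemma of Goemans used by Radzik [20], and its pigeonhole proof follows Strassen [23]. Nested searches over separators were used for stochastic games in [4].

Section 2 presents the algorithm for one additional variable and bounds its cost. Section 3 applies it to sparse problems. Section 4 discusses the limits of the result.

## 2. The extrapolation algorithm

We study the problem

$$\text{minimize } f(x)=\tfrac12x^THx+b^Tx\quad\text{subject to } Ax\geqslant c, \tag{1}$$

where $H\in\mathbb R^{n\times n}$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$. A box corresponds to $m=2n$, and a linear program to $H=0$. We may assume $m\geqslant1$, adding a void inequality if necessary, and we put $\nu=m+n$. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. All constants hidden in $O(\cdot)$ are absolute. Throughout this section, (1) is assumed to have a minimizer.

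For $\xi=(x,\lambda)\in\mathbb R^n\times\mathbb R^m$ we write

$$s=Ax-c,\qquad z(\xi)=(s,\lambda)\in\mathbb R^{2m},\qquad r(\xi)=Hx+b-A^T\lambda .$$

The minimizers of (1) are the $x$-parts of the *KKT points*, defined by

$$r(\xi)=0,\qquad z(\xi)\geqslant0,\qquad s^T\lambda=0 .$$

For any two points $\xi,\xi'$ we have

$$(x-x')^T\big(r(\xi)-r(\xi')\big)+(s-s')^T(\lambda-\lambda')=(x-x')^TH(x-x')\geqslant0. \tag{2}$$

If $r(\xi)=0$, then $s^T\lambda$ equals the convex quadratic $\Gamma(\xi)=x^THx+b^Tx-c^T\lambda$. Hence

$$\mathcal C=\{\xi\mid r(\xi)=0,\ \Gamma(\xi)\leqslant0\}$$

is a convex set that contains all KKT points. No sign constraints enter its definition.

The additional variable is $x_1$. We assume that the problem can be solved when this variable is fixed.

**Slice assumption.** *A solver is available that, given $\tau\in\mathbb R$, returns one of the following.*

(a) *A* slice solution *with $x_1=\tau$, that is, a point $\xi$ with $z(\xi)\geqslant0$, $s^T\lambda=0$ and $r(\xi)=pe_1$ for some $p\in\mathbb R$.*

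(b) *A vector $v\geqslant0$ with $A^Tv=\sigma e_1$ and $c^Tv>\sigma\tau$ for some $\sigma\in\mathbb R$.*

Answer (a) is a KKT point of the problem with $x_1$ fixed at $\tau$. Answer (b) is a Farkas certificate that this problem is infeasible. One of them always exists, because a quadratic that is bounded below on a nonempty polyhedron attains its minimum [12].

We need a measure of the algebraic complexity of a number. Given $\omega\in\mathbb R^N$, call a real number *$D$-simple over $\omega$* if it equals $P(\omega)/Q(\omega)$, where $Q(\omega)\ne0$ and each of $P,Q$ is an integer polynomial of degree at most $D$ whose coefficients have absolute sum at most $2^D$. The sum, difference, product and quotient of two $D$-simple numbers are $(2D+1)$-simple. Unless stated otherwise, $\omega$ is the list of the $O(\nu^2)$ entries of $H,b,A,c$, and *simple* means $O(\nu^2)$-simple. A bounded number of arithmetic operations preserves simplicity.

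A point of a polyhedron $\{\xi\mid G\xi\geqslant g\}$ is called *basic* if some of its coordinates solve a nonsingular square subsystem of $G\xi=g$ and the others vanish. The following fact is standard.

**Lemma 1.** *Let a linear function $\varphi$ be bounded above on $\Pi=\{\xi\mid G\xi\geqslant g\}$. From any $\xi\in\Pi$, a basic point $\xi'\in\Pi$ with $\varphi(\xi')\geqslant\varphi(\xi)$ can be computed in a number of operations polynomial in the dimensions of $G$.*

*Proof.* While the active rows have smaller rank than $G$, take $d$ in their kernel with $Gd\ne0$. Choose its sign so that $\varphi(d)\geqslant0$ and $Gd$ has a negative entry. This is possible because $\varphi$ is bounded above. Move along $d$ until another row becomes active, which increases the rank. At the end, the solutions of the active equations form a translate of $\ker G$ inside $\Pi$, on which $\varphi$ is constant. Gaussian elimination gives a basic one. $\square$

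In our applications $G$ has at most $\nu$ columns, and the entries of $G$ and $g$ are $0$, $\pm1$ or, up to sign, entries of $\omega$. By Cramer's rule, the coordinates of a basic point are quotients of minors of order at most $\nu$, with a common denominator. So these coordinates are simple, and so are the values at that point of affine functions with coefficients of the same kind.

Take any KKT point, and apply Lemma 1 with $\varphi=0$ to the polyhedron defined by $r=0$, $z\geqslant0$ and the equations $z_i=0$ that hold at that point. This gives a KKT point $\xi^*$ for which $t^*=x_1^*$ and the entries of $z^*=z(\xi^*)$ are simple. We fix $\xi^*$ for the analysis.

A *left cut* is a pair $(y,\alpha)$, with $y\in\mathbb R^{2m}$ and $y\geqslant0$, such that

$$y^Tz(\xi)\leqslant x_1-\alpha\quad\text{for all }\xi\in\mathcal C. \tag{3}$$

A *right cut* $(y,\beta)$ is defined in the same way, with $\beta-x_1$ on the right-hand side. Given one cut of each kind, we may substitute $\xi^*$ and obtain, for the vector $y$ of either cut,

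$$\alpha\leqslant t^*\leqslant\beta,\qquad y_iz_i^*\leqslant\beta-\alpha\quad(i=1,\dots,2m). \tag{4}$$

**Lemma 2.** *One call to the solver at $\tau$, followed by $\nu^{O(1)}$ operations, gives a KKT point, a left cut with $\alpha\geqslant\tau$, or a right cut with $\beta\leqslant\tau$. All the numbers in the cut are simple. If a left and a right cut obtained in this way satisfy $\alpha=\beta$, then one more call and $\nu^{O(1)}$ operations give a KKT point.*

*Proof.* Suppose that the answer is a slice solution. If $p=0$, it is a KKT point. Let $p<0$, and let $\Pi$ be defined by

$$z\geqslant0,\qquad r_1\leqslant0,\qquad r_2=\dots=r_n=0,$$

together with the equations $z_i=0$ that hold at the answer. Every $\xi'\in\Pi$ is a slice solution, with $p'=r_1(\xi')\leqslant0$. For $\xi\in\mathcal C$, inequality (2) gives

$$\lambda'^Ts+s'^T\lambda\leqslant-p'(x_1-x_1'). \tag{5}$$

Taking $\xi=\xi^*$ shows that $x_1'\leqslant t^*$ whenever $p'<0$. Such points are dense in $\Pi$, so the first coordinate is bounded above on $\Pi$. Lemma 1 provides a basic $\xi'\in\Pi$ with $x'_1\geqslant\tau$. If $p'=0$, it is a KKT point. Otherwise, by (5), $y=(\lambda',s')/|p'|$ and $\alpha=x_1'$ form a left cut. The case $p>0$ is symmetric and gives a KKT point or a right cut.

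Suppose that the answer is of type (b). Since (1) is feasible, $\sigma\neq0$, and we normalize to $\sigma=\pm1$. On the polyhedron $\{v\geqslant0\mid A^Tv=\sigma e_1\}$ we have the identity

$$v^Ts=\sigma x_1-c^Tv, \tag{6}$$

so $c^Tv\leqslant\sigma t^*$ there. By Lemma 1 we can make $v$ basic without decreasing $c^Tv$. Then $y=(v,0)$ gives a left cut with $\alpha=c^Tv>\tau$ if $\sigma=1$, and a right cut with $\beta=-c^Tv<\tau$ if $\sigma=-1$. In all cases the cut comes from a basic point, so its entries are simple.

Finally, let $\alpha=\beta$. This common value is $t^*$, so a call there returns a slice solution $\xi$. If $p=0$ we are done, and by symmetry we may assume $p<0$.

If the right cut came from a slice solution $\xi'$, then $x_1'=x_1$, and (2) gives $s^T\lambda'=s'^T\lambda=0$. Hence $(p'\xi-p\xi')/(p'-p)$ is a KKT point. If it came from a vector $v$, then $A^Tv=-e_1$, and $v^Ts=0$ by (6). Hence $(x,\lambda-pv)$ is a KKT point. $\square$

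We call the procedure of Lemma 2 a *probe* at $\tau$. The resulting cut is simple regardless of how $\tau$ was chosen.

The next lemma tests a guess $U$ of upper bounds for $z^*$. Its proof adds constraints one at a time. It asks for no decrease of $\Gamma$, but only that $\Gamma$ remain at or below the level zero.

**Lemma 3.** *Given $U\in(0,\infty]^{2m}$, in $\nu^{O(1)}$ operations one can either find $\hat\xi\in\mathcal C$ with $|z_i(\hat\xi)|\leqslant9^mU_i$ for all $i$, or report failure. Failure occurs only if $z_i^*>U_i$ for some $i$.*

*Proof.* Put $\ell_i(\xi)=z_i(\xi)/U_i$, with $\ell_i=0$ if $U_i=\infty$. Start with the affine space $F=\{\xi\mid r(\xi)=0\}$ and $K=1$, and repeat the following.

Find $\xi\in F$ with $\Gamma(\xi)\leqslant0$, and report failure if there is none. This takes only linear algebra, since a convex quadratic on a nonempty affine space either has a minimizer or decreases linearly along some line. Let $i$ maximize $|\ell_i(\xi)|$, and call the maximum $T$. If $T\leqslant K$, return $\xi$. Otherwise add the equation $\ell_i=K\operatorname{sign}\ell_i(\xi)$ to $F$, and replace $K$ by $3K$.

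An index whose equation has been added can never cause another addition. So there are at most $2m$ additions, and $K\leqslant9^m$ throughout.

Assume that $z^*\leqslant U$. We claim that $F\cap\mathcal C$ always contains a point $\bar\xi$ with $\|\ell(\bar\xi)\|_\infty\leqslant K$, which excludes failure. Initially $\bar\xi=\xi^*$ serves. Consider an addition with, say, $\ell_i(\xi)=T>K$. The point $(1-\theta)\bar\xi+\theta\xi$ lies in $F\cap\mathcal C$ and satisfies the new equation for

$$\theta=\frac{K-\ell_i(\bar\xi)}{T-\ell_i(\bar\xi)}\in\Big[0,\frac{2K}{T+K}\Big].$$

At this point $\|\ell\|_\infty\leqslant K+\theta T\leqslant3K$, which proves the claim. $\square$

Algorithm 2.1 keeps a vector $M$ of valid upper bounds for $z^*$ and a reference vector $R$ of earlier bounds. It guesses that each bound can be reduced once more by the factor already gained over its reference value:

$$U_i=M_i^2/R_i\qquad(U_i=\infty\text{ if }M_i=\infty). \tag{7}$$

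**Algorithm 2.1.**
The symbols $\alpha$ and $\beta$ always refer to the latest left and right cuts. The algorithm stops as soon as a probe gives a KKT point or $\alpha=\beta$. In the latter case it obtains a KKT point from Lemma 2.

*Step 0:* Probe at $0$. While there is no right cut, probe at $2+\alpha^2$. While there is no left cut, probe at $-2-\beta^2$. Set $M_i=R_i=\infty$ for all $i$.

*Step 1:* Compute $U$ by (7) and apply Lemma 3. In case of failure, set $R=M$ and repeat Step 1. Otherwise let $\hat t$ be the first coordinate of the point $\hat\xi$ found.

*Step 2:* If $\alpha<\hat t<\beta$, probe at $\hat t$. Now $\hat t\leqslant\alpha$ or $\hat t\geqslant\beta$. Steps 3 and 4 are written for the first case. In the second, reverse the $x_1$-axis, which exchanges left and right.

*Step 3:* Set $\rho=\beta-\hat t$. While $\alpha-\hat t<(\beta-\hat t)/2$, do the following.

(i) Set $\mu=\beta-\hat t$ and $\tau=\hat t+\mu^2/(2\rho)$.

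(ii) If $\tau>\alpha$, probe at $\tau$.

(iii) If now $\tau\leqslant\alpha$, set $\rho=\mu$.

*Step 4:* Probe repeatedly at $(\alpha+\beta)/2$ until

$$\beta-\alpha\leqslant\frac{\alpha-\hat t}{4m\,9^m}. \tag{8}$$

Let $y$ be the vector of the left cut, and let $i$ maximize $y_i|z_i(\hat\xi)|$. Set $M_i=(\beta-\alpha)/y_i$. If $R_i=\infty$, set $R_i=M_i$. Go to Step 1.

The guess $U$ may be wrong even when Step 1 accepts it. We show first that, in either case, the search along $x_1$ confirms and improves the guess in one coordinate.

**Theorem 1.** *Algorithm 2.1 is well defined. After Step 0 we always have $z^*\leqslant M\leqslant R$. Each execution of Step 4 makes $O(m)$ probes and assigns to $M_i$ a positive simple value that is at most $U_i/2$. If Step 1 fails, then $M_i<R_i$ and $z_i^*>U_i$ for some $i$.*

*Proof.* We argue by induction on the steps. As long as the algorithm runs after Step 0, we have $\alpha<\beta$. In Step 3 we have $0<\mu\leqslant\rho$, hence $\tau<\beta$. So every probe after Step 0 lies in $(\alpha,\beta)$, and this interval only shrinks.

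When Step 3 ends, $0<\beta-\alpha\leqslant\alpha-\hat t$. Each probe of Step 4 at least halves $\beta-\alpha$, so (8) holds after $O(m)$ probes. Since $\hat\xi\in\mathcal C$, inequality (3) gives $y^Tz(\hat\xi)\leqslant-(\alpha-\hat t)$. The chosen index therefore satisfies

$$y_i|z_i(\hat\xi)|\geqslant\frac{\alpha-\hat t}{2m}\geqslant2\cdot9^m(\beta-\alpha)>0 .$$

Thus $y_i>0$, and by (4) and Lemma 3,

$$z_i^*\leqslant\frac{\beta-\alpha}{y_i}\leqslant\frac{|z_i(\hat\xi)|}{2\cdot9^m}\leqslant\frac{U_i}2 .$$

The new value is simple by Lemma 2. Since $U\leqslant M$, the inequalities $z^*\leqslant M\leqslant R$ are preserved.

If Step 1 fails, Lemma 3 gives $U_i<z_i^*\leqslant M_i$ for some $i$, and (7) implies $M_i<R_i$. $\square$

The numbers $M_i$ may range over arbitrarily many orders of magnitude, so rapid decrease does not by itself bound the number of steps. The missing fact is that simple numbers can sustain doubly exponential growth only for a short time.

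**Lemma 4.** *There is a number $\Lambda(N,D)=O(N^2\log(2ND))$ with the following property. For every $\omega\in\mathbb R^N$, a sequence of numbers that are $D$-simple over $\omega$ and satisfy*

$$\gamma_1\geqslant2,\qquad\gamma_{j+1}\geqslant\gamma_j^{3/2}$$

*has at most $\Lambda(N,D)$ terms.*

*Proof.* Put $k=N+2$, $E=2(kD)^{N+1}+1$ and $\Lambda=k\lceil\log_{3/2}E\rceil$. A longer sequence contains terms $\delta_1,\dots,\delta_k$ with $\delta_1\geqslant2$ and $\delta_{i+1}\geqslant\delta_i^E$.

List the vectors $a\in\{0,\dots,E-1\}^k$ in increasing order as numbers in base $E$, with $a_1$ the least significant digit. The ratio of two consecutive products $\delta^a=\prod_i\delta_i^{a_i}$ has the form

$$\delta_i\prod_{j<i}\delta_j^{-(E-1)}\geqslant\delta_i\prod_{j<i}\frac{\delta_j}{\delta_{j+1}}=\delta_1\geqslant2 .$$

Each product therefore exceeds the sum of all earlier ones. So the sums $\sum_{a\in S}\delta^a$ are distinct for the $2^{E^k}$ sets $S$ of such vectors.

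Write $\delta_i=P_i(\omega)/Q_i(\omega)$, and define the integer polynomials

$$\Phi_S=\sum_{a\in S}\ \prod_{i=1}^kP_i^{a_i}Q_i^{E-1-a_i}.$$

They take distinct values at $\omega$, so they are distinct. Their degrees are less than $kED$, which leaves at most $(kED)^N$ possible monomials. Each coefficient has absolute value at most $E^k2^{k(E-1)D}\leqslant2^{2k(E-1)D}$, and so has at most $2^{2kED}$ possible values. Counting the polynomials and taking logarithms, we get

$$E^{N+2}\leqslant2(kED)^{N+1}.$$

This says that $E\leqslant2(kD)^{N+1}$, a contradiction. $\square$

From now on, $\Lambda=O(\nu^4\log\nu)$ denotes this bound with $N$ and $D$, both $O(\nu^2)$, large enough to cover the simple numbers below and their quotients. We allow one arbitrary real number to be appended to $\omega$.

**Lemma 5.** *Let $\zeta\in\mathbb R^q$ be nonnegative with simple entries. Start with vectors $M=R\geqslant\zeta$ whose entries are positive and simple, or infinite. With $U$ given by (7), allow the following moves.*

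*An* advance *replaces one entry $M_i$ by a positive simple number in $[\zeta_i,U_i/2]$. If $R_i=\infty$, it gives $R_i$ the same value.*

*A* reset *sets $R=M$. It is allowed only if $M_i<R_i$ and $\zeta_i\geqslant U_i/2$ for some $i$.*

*Then every sequence of moves has length $O(q^2\Lambda^2)$.*

*Proof.* Consider a stretch without resets. An advance at an index with $R_i<\infty$ changes the ratio $\gamma=R_i/M_i\geqslant1$ to at least $2R_i/U_i=2\gamma^2$. These ratios are simple. By Lemma 4, the stretch has at most $\Lambda+1$ advances at each index, hence at most $q(\Lambda+1)$ moves.

Charge each reset to an index $i$ that allows it. Then $\zeta_i>0$. Just before the reset, put $\gamma=R_i/\zeta_i$ and $\gamma'=M_i/\zeta_i\geqslant1$. Since $M_i<R_i$, an advance at $i$ has occurred since $R_i$ was last set, so $\gamma\geqslant2\gamma'$. The condition $\zeta_i\geqslant U_i/2$ gives $\gamma\geqslant\gamma'^2/2$. Together these yield

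$$\gamma\geqslant2,\qquad\gamma\geqslant\gamma'^{3/2}.$$

At the next reset charged to $i$, the ratio $R_i/\zeta_i$ is at most $\gamma'$. So the ratios $R_i/\zeta_i$ at the resets charged to $i$, read backwards from any one of them, satisfy the hypothesis of Lemma 4. There are thus at most $q\Lambda$ resets. $\square$

We can now bound the cost of one additional variable. The *length* of a rational number is the number of bits in its numerator and denominator.

**Theorem 2.** *Suppose that (1) has a minimizer and that the Slice assumption holds. Then Algorithm 2.1 finds a KKT point with $O(\nu^{18}\log^4\nu)$ calls to the solver and $\nu^{O(1)}$ other operations.*

*If the entries of the data and of the solver's answers are rational, of lengths at most $L$ and $L'$ respectively, then every argument $\tau$ passed to the solver has length $\nu^{O(1)}L$, and every number computed has length $\nu^{O(1)}(L+L')$.*

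*Proof.* The successive values of $\alpha$ produced by the first loop of Step 0 are simple and at least $2$, and each exceeds the square of the previous one. The same holds for $-\beta$ in the second loop. By Lemma 4, Step 0 makes $O(\Lambda)$ probes.

Consider one execution of Step 3, and append $\hat t$ to $\omega$. We apply Lemma 5 with $q=1$ and $\zeta=t^*-\hat t\geqslant0$, where $\beta-\hat t$ plays the role of $M$ and $\rho$ that of $R$. Then $\tau-\hat t$ plays the role of $U/2$.

A pass that ends with $\tau>\alpha$ has produced a right cut with $\beta\leqslant\tau$, and is an advance. A pass that ends with $\tau\leqslant\alpha$ leaves $\beta$ unchanged and shows that $\zeta\geqslant\tau-\hat t$. If it began with $\mu<\rho$, it is an allowed reset. If it began with $\mu=\rho$, then $\tau$ is the midpoint of $[\hat t,\beta]$, and the loop ends. Hence Step 3 makes $O(\Lambda^2)$ passes.

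Now apply Lemma 5 over the original list $\omega$, with $q=2m$ and $\zeta=z^*$. By Theorem 1, each completed Step 4 is an advance, and each failure in Step 1 is an allowed reset. So Step 1 is executed $O(m^2\Lambda^2)$ times. The algorithm therefore stops, with a KKT point, after

$$O\big(m^2\Lambda^2(\Lambda^2+m)\big)=O(\nu^{18}\log^4\nu)$$

calls. Lemmas 2 and 3 bound the remaining work.

For rational data, simple numbers have length $\nu^{O(1)}L$. Gaussian elimination multiplies lengths by at most a polynomial in the dimension, since its intermediate entries are quotients of minors [21, Chapter 3]. Each pass in Lemma 3 starts afresh from the data and from numbers $\pm3^jU_i$ with $j\leqslant2m$. Hence the entries of $\hat\xi$ have length $\nu^{O(1)}L$. Every argument $\tau$ is formed from $\hat t$ and simple numbers by a bounded number of operations, and has length of the same order.

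The solver's answers are used only in Lemma 2. There, Lemma 1 applies to an answer at most $\nu$ affine maps, whose coefficients have length $\nu^{O(1)}L$. The other computations with an answer involve a bounded number of matrix and vector operations. This proves the last assertion. $\square$

## 3. Problems of small treewidth

The *graph* of (1) has the vertices $1,\dots,n$. Distinct vertices $i,j$ are adjacent if $H_{ij}\ne0$, or if $x_i$ and $x_j$ occur in a common inequality. For a box, this is the usual graph of $H$.

An *elimination forest* is a rooted forest on these vertices in which, of any two vertices adjacent in the graph, one is an ancestor of the other. Its *height* is the largest number of vertices on a path from a root. The elimination tree of a sparse Cholesky factorization is the familiar example.

**Theorem 3.** *Let $H$ be positive semidefinite, and let an elimination forest of height $h$ be given. A deterministic algorithm finds an exact minimizer of (1), or determines that (1) is infeasible or unbounded, in $(m+n)^{O(h)}$ operations. If (1) is not unbounded and its entries are rational of length at most $L$, then all the numbers computed have length $(m+n)^{O(h)}L$.*

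*Proof.* Suppose first that $f$ is bounded below on the feasible set, which may be empty. This property persists when variables are fixed. We construct, by recursion on $h$, a solver that returns either a KKT point or a vector $v\geqslant0$ with $A^Tv=0$ and $c^Tv>0$. For $h=0$ there are no variables, and the task is trivial.

Assume that the problem is known to be feasible. The variables of each inequality are pairwise adjacent, so they lie on one path from a root. The problem thus splits into at most $n$ independent problems, one for each tree. Inequalities without variables receive the multiplier zero. Each of these problems has a minimizer, and we solve it by Algorithm 2.1 with the root as $x_1$. Fixing the root leaves a problem with a forest of height at most $h-1$. The solver for that height provides exactly the answers required by the Slice assumption.

It remains to decide feasibility. If each inequality contains at most one variable, this is done by inspection, and at most two inequalities give the vector $v$. This class is closed under fixing variables. Let $B(h)$ be the largest cost for such problems with at most $2\nu$ variables and inequalities in total. Theorem 2 gives

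$$B(h)\leqslant\nu^{O(1)}\big(1+B(h-1)\big),$$

so $B(h)=\nu^{O(h)}$ for $h\geqslant1$. This covers the case of a box.

For general inequalities, we first solve

$$\text{minimize }\tfrac12\|Ax-u-c\|^2\quad\text{over }x\in\mathbb R^n,\ u\in\mathbb R^m,\ u\geqslant0. \tag{9}$$

Attach $u_j$ to the forest as a child of the deepest variable in row $j$, or as an isolated root if the row is zero. This gives an elimination forest for (9) of height at most $h+1$, so (9) costs at most $B(h+1)$. At its solution, the vector $v=c+u-Ax$ satisfies $A^Tv=0$, $v\geqslant0$ and $v^Tu=0$. Hence $c^Tv=\|v\|^2$. Either $v=0$ and (1) is feasible, or $v$ is the required certificate.

The largest cost $C(h)$ for general problems with at most $\nu$ variables and inequalities therefore satisfies

$$C(h)\leqslant B(h+1)+\nu^{O(1)}\big(1+C(h-1)\big),$$

and $C(h)=\nu^{O(h)}$. The recursion has depth $O(h)$. By Theorem 2, each level multiplies the bound on lengths by $\nu^{O(1)}$.

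Finally, if boundedness is not known, decide feasibility by (9), which is always bounded below. For a feasible problem, run the same algorithm, and interrupt it if a step cannot be executed or the operation bound just proved is exceeded. If no verified KKT point results, the problem has no minimizer and is therefore unbounded. $\square$

Recall that a *tree decomposition* of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The *treewidth* is the least possible size of the largest bag, minus one. If $H_{ij}=0$ for $|i-j|>w$, then the graph of $H$ has treewidth at most $w$.

**Corollary 1.** *Let $n\geqslant2$ and $w\geqslant1$. If the graph of the convex problem (1) has treewidth at most $w$, then (1) can be solved exactly in $(m+n)^{O(w\log n)}$ operations. In particular, a convex quadratic whose Hessian has bandwidth or treewidth at most $w$ can be minimized on a box in $n^{O(w\log n)}$ operations.*

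*Proof.* Every graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components with at most half of the vertices each; see [3]. Such a set can be found by enumeration in $n^{O(w)}$ operations. Arrange it as a path starting at a root, treat the components recursively, and attach their forests to the end of the path. The resulting elimination forest has height at most $(w+1)(1+\log_2n)$. Apply Theorem 3. $\square$

This covers staircase linear programs with a bounded number of variables per stage. It also covers convex linear-quadratic control with polyhedral constraints at each stage and fixed state and control dimensions.

Dense inequalities can be admitted too. The *incidence graph* of (1) has a vertex for each variable and for each row. Two variables are adjacent if the corresponding entry of $H$ is nonzero, and each row is adjacent to its variables. Adding one arbitrary row or variable increases its treewidth by at most one.

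**Corollary 2.** *If the incidence graph of the convex problem (1) has treewidth at most $w$, where $w\geqslant1$, then (1) can be solved exactly in $(m+n)^{O(w\log(m+n))}$ operations.*

*Proof.* We use the standard splitting into partial sums, and may assume $w\leqslant\nu$. A tree decomposition with bags of size at most $w+1$ can be found in $\nu^{O(w)}$ operations [2]. We may take it rooted, with $O(\nu)$ nodes and at most two children per node. Assign each nonzero term $A_{ji}x_i$ to one node whose bag contains both row $j$ and variable $i$.

For each row $j$ and each node $a$ whose bag contains $j$, introduce a variable $p_{ja}$. Require it, by two inequalities, to equal the sum of the terms of row $j$ assigned to $a$ and of the variables $p_{ja'}$ that exist at the children $a'$ of $a$. Replace row $j$ by $p_{ja}\geqslant c_j$ at the highest node containing $j$.

The new problem is equivalent to (1), and has $O(w\nu)$ variables and inequalities. In each bag, replace every row $j$ by its at most three variables at that node and its children. This gives a tree decomposition of the graph of the new problem, with bags of size at most $3(w+1)$. Apply Corollary 1. $\square$

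## 4. Conclusions

For convex quadratic programs of bounded treewidth, exact termination can be achieved in quasi-polynomially many operations, however ill-conditioned or degenerate the data may be. Extrapolation makes the bounds on slacks and multipliers improve at a doubly exponential rate, and the passage to basic points makes it impossible for that rate to last long. Theorem 2 uses no sparsity, so it can be combined with any structure that makes the problem easy once a variable is fixed.

The result is theoretical. The exponents are large, and no claim of practical efficiency is made. The bound is not polynomial for fixed treewidth, and the bound on the lengths of the numbers is quasi-polynomial as well. Convexity is unlikely to be dispensable, since global minimization of an indefinite quadratic on a box is strongly NP-hard already at treewidth two [9]. Whether convex problems of fixed bandwidth admit a strongly polynomial algorithm is left open.
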